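# Sequential Complexity of Gradients Characterizes Learning with a Convex Population Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for non-convex models are often derived from two ingredients: a well behaved population loss, and gradients that lie in a set of small complexity. We determine which complexity is needed in the basic case where the population loss is convex and the individual losses need not be. First, we show that for every parameter set and gradient set, learning from i.i.d. samples is possible if and only if online linear optimization is possible. The lower bound holds for all learners, with full access to each sampled loss and unlimited sample reuse. Thus the unit ball of a Banach space is learnable exactly when the space is superreflexive, and learning can be impossible although the gradient set has Rademacher complexity $O(n^{-1/2})$. Second, we show that sample reuse can save exponentially many samples. For distribution functions on $N$ points, the sample complexity at small fixed accuracy is $\log\log N$ up to a $\log\log\log N$ factor, whereas one-pass methods need nearly $\log N$ samples. Third, we construct gradient sets of Rademacher complexity $O(n^{-1/2}\log n)$ on which no learner improves on the online rate by more than a constant factor.

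## 1 Introduction

In non-convex learning, the population loss is often much better behaved than the loss on a single example. Foster, Sekhari and Sridharan [1] exploit this by combining a gradient domination condition on the population loss with uniform convergence of gradients. Banerjee, Li and Zhou [2] bound the resulting complexity by a Gaussian width. They propose that geometrically simple gradients explain both generalization and the safety of reusing samples. This raises a basic question: if the population loss is benign, what must be true of the set containing the gradients for learning to be possible?

We answer the question for convex population losses. This is the assumption under which stochastic mirror descent is analyzed [3], and the setting of the global oracle model of [4]. Two complexities are natural candidates. The Rademacher complexity of the gradient set controls estimation of the gradient at any fixed parameter. The larger *sequential* complexity controls online learning [5], and hence methods that take a fresh sample in each step.

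Srebro, Sridharan and Tewari [6] showed that mirror descent is nearly optimal online, and asked whether it is optimal for statistical convex learning. Sridharan [7] established this when Rademacher type and martingale type agree, and noted the gap in general. That question, like the work on empirical risk minimization [8, 9, 10], concerns convex individual losses. Sequential dimensions also appear in recent work on first-order oracle complexity [11]. Oracle lower bounds, however, do not constrain a learner that can inspect each sampled loss everywhere.

In Section 2, we show that with a convex population loss, statistical learnability is equivalent to online learnability. The main step is an information-theoretic lower bound for every geometry that contains long threshold patterns. The passage through thresholds follows the proof that private learning implies online learning [12]. Here the learner is under no privacy, memory or computational constraint.

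In Section 3, we show that the lower bound is nearly sharp. For distribution functions, we give a gradient method whose sample size is logarithmic in the number of adaptive steps.

In Section 4, we show that the online upper bound is sharp as well, even among gradient sets with nearly the smallest possible Rademacher complexity.

Notation: $c,C,c_1$ denote positive universal constants, which may change between occurrences. We write $[N]=\{1,\dots,N\}$, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

## 2 Gradient Complexity based Learnability

**Definition 1 (Geometry).** A geometry consists of a convex set $\Theta$ in a real vector space and a symmetric convex set $\Xi$ of linear functionals, with $\langle\xi,\theta-\theta'\rangle\le1$ for all $\xi\in\Xi$ and $\theta,\theta'\in\Theta$. We assume that $\Theta$ is compact in the weakest topology making every $\xi\in\Xi$ continuous. The lower bounds do not use compactness.

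A *problem* is a distribution $\mathcal D$ over losses $\ell(\cdot;z)$ satisfying two assumptions.

**Assumption 1 (Gradient Set).** Each loss is Gateaux differentiable, and $\nabla\ell(\theta;z)\in\Xi$ for all $\theta\in\Theta$.

**Assumption 2 (Population Convexity).** The population loss $\mathcal L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z)$ is convex on $\Theta$.

We take $\mathcal D$ finitely supported to avoid measurability conventions. A learner, possibly randomized, receives $n$ independent losses in full and returns $\hat\theta\in\Theta$. The minimax excess risk is
$$\mathcal E_n=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \mathbb E\Big[\mathcal L(\hat\theta)-\inf_\Theta\mathcal L\Big].$$
It is nonincreasing in $n$. The geometry is *learnable* if $\mathcal E_n\to0$.

### 2.1 Bounds based on Sequential Complexity

**Definition 2 (Gradient Complexities).** The Rademacher complexity of a geometry is
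$$\mathfrak R_n=\sup_{\xi_1,\dots,\xi_n\in\Xi}\ \frac1n\,\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^n\sigma_i\langle\xi_i,\theta\rangle .$$
The sequential complexity $\mathfrak S_n$ is given by the same expression, with each $\xi_i$ allowed to depend on $\sigma_1,\dots,\sigma_{i-1}$.

**Remark 1.** Let $\|\xi\|_*=\sup_{\theta,\theta'\in\Theta}\langle\xi,\theta-\theta'\rangle$. Assumption 2 gives $\mathcal L(\theta)-\inf\mathcal L\le\|\nabla\mathcal L(\theta)\|_*$. This is gradient domination [1, 2] with exponent and constant equal to one. By symmetrization, the empirical gradient at any fixed $\theta$ has expected $\|\cdot\|_*$ error at most $4\mathfrak R_n$. Note that $\mathfrak R_n$ depends only on the geometry. The complexities in [1, 2] also depend on how the gradients vary with $\theta$. □

In online linear optimization, a player chooses $\theta_i\in\Theta$ and then sees $\xi_i\in\Xi$. Its regret is $\sup_{\theta\in\Theta}\sum_{i\le n}\langle\xi_i,\theta_i-\theta\rangle$. We start from a known bound.

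**Proposition 1** ([5] and online-to-batch conversion). *The minimax regret is at most $2n\mathfrak S_n$, and $\mathcal E_n$ is at most the minimax regret divided by $n$.*

### 2.2 Main Result: Equivalence with Online Learning

**Definition 3 (Staircase).** A $\gamma$-staircase of length $N$ consists of $\theta_1,\dots,\theta_N\in\Theta$, functionals $\xi_1,\dots,\xi_{N-1}\in\Xi$ and reals $s_j$ such that
$$\langle\xi_j,\theta_k\rangle\ge s_j+\gamma/2\quad(k\le j),\qquad \langle\xi_j,\theta_k\rangle\le s_j-\gamma/2\quad(k>j).$$

**Theorem 1 (Characterization).** *For every geometry, the following are equivalent:*

1. *The geometry is learnable.*
2. *For every $\gamma>0$, the lengths of $\gamma$-staircases are bounded.*
3. *$\mathfrak S_n\to0$.*
4. *Online linear optimization has minimax regret $o(n)$.*

*Moreover, $c\limsup_n\mathfrak S_n\le\lim_n\mathcal E_n\le2\limsup_n\mathfrak S_n$.*

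The new implication is from 1 to 2. It follows from a finite-sample bound.

**Theorem 2 (Staircase Lower Bound).** *Suppose a geometry has a $\gamma$-staircase of length $2^T$, and*
$$\big(12\,n\ln(32T/\gamma)\big)^n\le T .$$
*Then $\mathcal E_n\ge\gamma/800$.*

**Corollary 1.** *Let $\Theta$ be the ball of radius $1/2$ in a Banach space $X$, and let $\Xi$ be the dual unit ball. Then $\mathcal E_n\to0$ if and only if $X$ is superreflexive.*

**Example 1 (Monotone functions).** Let $\Theta$ be the nondecreasing functions $[0,1]\to[0,1]$, and let $\Xi$ be the symmetric convex hull of the point evaluations. By convexity, it suffices to take signed evaluations in Definition 2. The supremum over $\theta$ is then at most the maximum of a random walk, so $\mathfrak R_n\le2/\sqrt n$ by Doob's inequality. Step functions form $1$-staircases of every length, so $\mathcal E_n\ge1/800$ for every $n$. Thus the population loss is convex, its gradient at each fixed parameter can be estimated at rate $n^{-1/2}$, and no sample size suffices for learning. □

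**Remark 2.** Our hard losses are $C^\infty$ functions of finitely many linear functionals. Their smoothness constants are not uniformly bounded, and the construction relies on their being allowed to be non-convex. □

### 2.3 Proof Sketch of Main Result

We hide a string $\mu\in\{0,1\}^d$. A *$p$-erasure* of $\mu$ is a string $z\in\{0,1,*\}^d$ in which each bit is independently replaced by $*$ with probability $p$. If $d\ge p^{-n}$, some bit is likely to be erased in all $n$ samples. Coordinates missed by the whole sample were used in [8, 9] to defeat empirical risk minimization. To defeat every learner, we need one missing bit to cause constant error.

**Lemma 1 (Erasure Lemma).** *Let $F_\mu$, for $\mu\in\{0,1\}^d$, and $f_z$, for $z\in\{0,1,*\}^d$, be differentiable functions whose gradients on $\Theta$ lie in $L\Xi$. Suppose that each $F_\mu$ is convex, that $dp^n\ge1$, and that for all $\theta\in\Theta$:*

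- *(a) $F_\mu(\theta)+F_{\mu'}(\theta)\ge\inf_\Theta F_\mu+\inf_\Theta F_{\mu'}+\Delta$ whenever $\mu\ne\mu'$.*
- *(b) $\mathbb E\nabla f_z(\theta)-\nabla F_\mu(\theta)\in\frac{L}{2n}\Xi$ for every $\mu$, where $z$ is a $p$-erasure of $\mu$.*

*Then $\mathcal E_n\ge\Delta/(16L)$.*

For Theorem 2, the string describes a path in a binary tree of depth $T$. The function $F_\mu$ is a maximum with small offsets, in the style of Nemirovski [13]. The difficulty is to compute its gradient from a string with many erased bits. The proof has three parts.

- Each parameter $\theta$ induces a mass on the nodes of the tree. Once the mass along the path is small, the remaining bits do not affect $F_\mu$ near $\theta$.
- At an erased bit, the loss follows the child with clearly larger mass. For each fixed $\theta$, this rule can fail at only $O(\log(T/\gamma))$ levels, because each failure costs a constant fraction of the mass.
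- The values obtained by this rule form a Lipschitz function, with a constant independent of $T$. We extend it to the whole space.

The proofs are in Appendix A.

## 3 Gradient Methods with Sample Reuse

Theorem 2 gives a sample size of about $\log\log N$ for a staircase of length $N$. We now show that this slow growth is correct. Let $N=2^T$ with $T\ge2$, and consider distribution functions on $[N]$:
$$\Theta=\{\theta\in[0,1]^{N-1}:\theta\text{ is nondecreasing}\},\qquad\Xi=\{\xi:\|\xi\|_1\le1\}.$$
The vectors $\theta_k(j)=\mathbf 1[k\le j]$ form a $1$-staircase of length $N$. A method is *one-pass* if it uses each sample for a single evaluation of the loss and its gradient, at an adaptively chosen point of $\Theta$.

**Theorem 3 (Exponential Gain from Reuse).** *Fix $0<\epsilon<1/800$. For large $T$, the least $n$ with $\mathcal E_n\le\epsilon$ in this geometry satisfies*
$$c\,\frac{\log T}{\log\log T}\ \le\ n\ \le\ C_\epsilon\log T,$$
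*where $C_\epsilon$ depends only on $\epsilon$. Every one-pass method needs at least $cT/\log T$ samples.*

The algorithm searches for the quantiles of a good parameter, keeping a short list of dyadic intervals. It runs the search twice, on independent batches, and each run reuses its batch. As long as one run visits only intervals that the other run also discovers, its queries lie in a small set independent of its own batch. A union bound then shows that the answers are reliable. When both runs have left the common part, comparing them removes an interval from the list. We recurse on the length of the list.

The union bound is a description length argument as in [14]. Progress from the disagreement of independent runs also appears in [15]. The proof is in Appendix B.

**Remark 3.** Answering $T$ arbitrary adaptive statistical queries requires order $\sqrt T$ samples in high dimension [16], so the logarithmic dependence uses the geometry. Our constant $C_\epsilon$ is very large: a tower of height $O(1/\epsilon)$. □

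**Remark 4.** Theorem 2 of [2] states a logarithmic reuse bound for plain gradient descent. We do not use it, since it fails as stated. Take $z$ uniform on $[2n]$, step size $\eta$, initialization $0\in\mathbb R^{2n+1}$, and a slight smoothing of $\ell(\theta;z)=\max\{-\theta(z),\,\theta(0)-\eta/(2n)\}$. After one step, coordinate $0$ of the empirical gradient is $1$, and that of the population gradient is at most $1/2$. □

## 4 Sharp Rates for Radial Basis Function Gradients

We next show that the gain of Section 3 is not a consequence of small Rademacher complexity.

Let $d=T^T$, and let $\Theta$ be the set of probability distributions on $\{0,1\}^d$. A function on the cube acts on $\Theta$ by integration. Write $|\cdot|$ for the Euclidean norm, and let $\lambda_t=T^{t-T}$ for $0\le t\le T$. Let $\Xi$ be the closed symmetric convex hull of the *atoms*
$$K_{t,a}(x)=e^{-\lambda_t|x-a|^2},\qquad \sqrt{\lambda_t}\,\langle u,x-a\rangle K_{t,a}(x),$$
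where $0\le t\le T$, $a\in\mathbb R^d$ and $|u|\le1$. These are Gaussian radial basis functions and their normalized derivatives.

**Theorem 4 (No Gain from Reuse).** *For all large $T$, this geometry satisfies*
$$\mathfrak R_n\le\frac{C\log(en)}{\sqrt n},\qquad\mathfrak S_n\le\sqrt{\frac{T+1}{n}}\qquad\text{for all }n,$$
*and $\mathcal E_n\ge1/128$ for all $n\le T/12$.*

At small constant accuracy, the sample complexity is therefore of order $T$, and a one-pass method attains it. Products of these geometries give matching bounds at every sample size.

**Corollary 2.** *For every $\alpha\in(0,1/2)$ there is a geometry with $\mathfrak R_n=O(n^{-1/2}\log(en))$ and $\mathcal E_n\asymp\mathfrak S_n\asymp n^{-\alpha}$. The constants depend only on $\alpha$.*

The proof again uses Lemma 1. A sample now fills in its erased bits with the completion that best fits $\theta$. This locates $\mu$ one scale more finely than $\theta$ does, which is enough to approximate the gradient. The details are in Appendix C.

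## 5 Conclusions

When convexity is assumed only of the population loss, the sequential complexity of the gradient set decides whether learning is possible. A small Rademacher complexity is insufficient, whatever the algorithm. Among learnable geometries, sample reuse can reduce the sample size exponentially, and it can also be of no use. It remains open to describe the finite-sample rate of every geometry, and to find the dependence on $\epsilon$ in Theorem 3.

## A Learnability: Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\bar f_\mu=\mathbb Ef_z$, where $z$ is a $p$-erasure of $\mu$. Define a correction
$$r_\mu=F_\mu+(2n-1)(F_\mu-\bar f_\mu).$$
By (b), its gradients on $\Theta$ lie in $2L\Xi$. Let $\mathcal D_\mu$ return $r_\mu/(2L)$ with probability $1/(2n)$, and otherwise return $f_z/(2L)$ for a $p$-erasure $z$ of $\mu$. The population loss is exactly $F_\mu/(2L)$, so Assumptions 1 and 2 hold.

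Draw $\mu$ uniformly. With probability at least $1/2$, no correction is sampled. Given this, some coordinate is erased in all $n$ strings with probability $1-(1-p^n)^d\ge1/2$.

Condition on both events and on the strings. The learner's output is then independent of $\mu$. The law of $\mu$ is invariant under flipping the first commonly erased coordinate. By (a), the conditional expected excess risk is at least $\Delta/(4L)$. Hence the expected excess risk is at least $\Delta/(16L)$. □

### A.2 Proof of Theorem 2

Let $N=2^T$, and note that $\gamma\le1$. Map $\theta\in\Theta$ to $x(\theta)\in[-1,1]^{N-1}$ by $x_j=\langle\xi_j,\theta\rangle-s_j$. We construct functions on $\mathbb R^{N-1}$, with Lipschitz constants measured in $\ell_\infty$. A smooth $L$-Lipschitz function of $x(\theta)$ has its $\theta$-gradient in $L\Xi$.

Identify $k\in[N]$ with the $T$ binary digits of $k-1$. Let
$$[N]=v_0(k)\supset v_1(k)\supset\dots\supset v_T(k)=\{k\}$$
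be the dyadic intervals containing $k$. Bit $t+1$ selects $v_{t+1}(k)$ within $v_t(k)$.

**Step 1: Convex functions and masses.** For $l,r\in[N]$, let
$$P_l(x)=\max_{j<l}\,(x_j+\gamma/2)_+,\qquad Q_r(x)=\max_{j\ge r}\,(\gamma/2-x_j)_+,$$
where an empty maximum is $0$. These functions are convex and $1$-Lipschitz. The sequence $P_l$ is nondecreasing in $l$, and $Q_r$ is nonincreasing in $r$. For a dyadic interval $v=[l,r]$, put
$$h_v=P_l+Q_r,\qquad m_v=(P_r-P_l)+(Q_l-Q_r).$$
The mass $m_v$ is nonnegative and $4$-Lipschitz, and it is at most $3$ on $[-1,1]^{N-1}$. Monotonicity gives
$$m_w+m_{w'}\le m_v\ \text{ for the halves }w,w'\text{ of }v,\qquad 0\le h_w-h_v\le m_v\ \text{ for all }w\subseteq v.\tag{1}$$

With $\delta=\gamma/(4T)$, define the convex $2$-Lipschitz function
$$F_k=\max_{0\le t\le T}\big(h_{v_t(k)}-\delta t\big).$$
By Definition 3, $F_k(x(\theta_k))=0$. For $k<k'$, coordinate $j=k$ shows that $Q_k+P_{k'}\ge\gamma$. The terms with $t=T$ therefore give
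$$F_k+F_{k'}\ge\gamma/2.\tag{2}$$

Suppose $k$ and $k'$ lie in a common interval $v$ of depth $t$. The terms of $F_k$ and $F_{k'}$ agree up to depth $t$. By (1), every later term is at most $h_v-\delta t+m_v-\delta$. Hence
$$|F_k(x)-F_{k'}(x)|\le\big(m_v(x)-\delta\big)_+ .\tag{3}$$

**Step 2: The sampled loss.** Fix $z\in\{0,1,*\}^T$. Say that $k$ is *indicated at $x$* if $k$ is a completion of $z$ and, for every $t$ such that bit $t+1$ is erased,
$$m_{v_t(k)}(x)\le\delta\qquad\text{or}\qquad m_{v_{t+1}(k)}(x)\ge\tfrac23\,m_{v_t(k)}(x).$$
We claim that if $k$ is indicated at $x$ and $k'$ is indicated at $x'$, then
$$|F_k(x)-F_{k'}(x')|\le22\rho,\qquad\text{where }\rho=\|x-x'\|_\infty.\tag{4}$$

This is clear for $k=k'$. Otherwise let $v$ be the smallest dyadic interval containing both, with halves $w\ni k$ and $w'\ni k'$. The bit that separates them is erased.

If $m_v(x)\le\delta$ or $m_v(x')\le\delta$, then by (3) the two functions agree at one of the two points. The difference is then at most $2\rho$. In the remaining case, (1) gives $m_{w'}(x)\le m_v(x)/3$, and so
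$$\tfrac13m_v(x)+4\rho\ \ge\ m_{w'}(x')\ \ge\ \tfrac23m_v(x')\ \ge\ \tfrac23\big(m_v(x)-4\rho\big).$$
Thus $m_v(x)\le20\rho$, and (4) follows from (3).

By (4), setting $f_z(x)=F_k(x)$ whenever $k$ is indicated at $x$ defines a $22$-Lipschitz function on a subset of $\mathbb R^{N-1}$. By McShane's theorem it has a $22$-Lipschitz extension to the whole space. Fix one extension for each $z$.

**Step 3: Agreement near a fixed point.** Fix $k$ and $x\in[-1,1]^{N-1}$, and write $m_t=m_{v_t(k)}(x)$. Call bit $t+1$ *critical* if $m_t>\delta/2$ and $m_{t+1}<\frac34m_t$. The sequence $m_t$ is nonincreasing and starts at most at $3$. So the number of critical bits is at most
$$1+\log_{4/3}(6/\delta)\ \le\ J:=4\ln(32T/\gamma).$$
At every other bit, either $m_t\le\delta/2$ or $m_{t+1}-\frac23m_t\ge\delta/24$.

Let $z$ be a $p$-erasure of $k$, and let $\rho_0=\delta/160$. With probability at least $1-Jp$, no critical bit is erased. Since masses are $4$-Lipschitz, $k$ is then indicated throughout the ball of radius $\rho_0$ around $x$. On that ball, $f_z=F_k$.

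**Step 4: Smoothing.** Convolve all the functions with one smooth symmetric probability density supported in the ball of radius $\rho_0/2$. Denote the results by $\tilde F_k$ and $\tilde f_z$. Convexity and Lipschitz constants are preserved, and $F_k\le\tilde F_k\le F_k+\rho_0$. By (2), condition (a) of Lemma 1 holds with $\Delta=\gamma/2-2\rho_0\ge0.49\gamma$.

Take $p=1/(3nJ)$. On the event of Step 3, the gradients of $\tilde f_z$ and $\tilde F_k$ at $x$ are equal. Therefore
$$\big\|\mathbb E\nabla\tilde f_z(x)-\nabla\tilde F_k(x)\big\|_1\le24Jp=8/n .$$
This gives condition (b) with $L=22$. The hypothesis of the theorem says that $Tp^n\ge1$. Lemma 1 yields $\mathcal E_n\ge0.49\gamma/352\ge\gamma/800$. □

### A.3 Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* We recall the standard argument. Since $\Theta$ is compact and convex, the minimax theorem applies in each round against finitely supported mixed strategies. The minimax regret is thus at most the supremum, over finitely supported $\Xi$-valued processes, of
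$$\mathbb E\sup_\theta\sum_i\langle\mathbb E_{i-1}\xi_i-\xi_i,\theta\rangle .$$
Sequential symmetrization [5] bounds this by $2n\mathfrak S_n$.

For the second claim, feed the player $\xi_i=\nabla\ell(\theta_i;z_i)$ and return its average iterate. For each fixed $\theta$, Assumption 2 gives $\mathbb E[\mathcal L(\theta_i)-\mathcal L(\theta)]\le\mathbb E\langle\xi_i,\theta_i-\theta\rangle$. Sum over $i$ and use Jensen's inequality. □

A complete binary tree is *$\gamma$-shattered* if its internal nodes carry pairs $(\xi_v,s_v)\in\Xi\times\mathbb R$ and its leaves carry points of $\Theta$, with the following property. At each node $v$, we have $\langle\xi_v,\theta\rangle\ge s_v+\gamma/2$ for all leaves on one side, and $\langle\xi_v,\theta\rangle\le s_v-\gamma/2$ for all leaves on the other.

We use this consequence of the sequential covering bound in [5]: if the depths of $\gamma$-shattered trees are bounded, then $\limsup\mathfrak S_n\le c_1\gamma$. The next lemma is a real-valued form of an argument of Hodges [17]; see also [18].

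**Lemma 2.** *If there are $\gamma$-shattered trees of every depth, then there are $(3\gamma/8)$-staircases of every length.*

*Proof.* Translate so that $0\in\Theta$. All pairings then lie in $[-1,1]$. Fix a finite $\gamma/8$-net of $[-1,1]$. We use the standard fact that any $q$-coloring of the internal nodes of a complete binary tree of depth $qD$ contains a monochromatic embedded complete tree of depth $D$, with left and right descendants preserved (see [12, 18]).

Start with a sufficiently deep shattered tree, and let $\theta_1$ be any leaf. Color each node $v$ by the net point nearest to $\langle\xi_v,\theta_1\rangle$. Pass to a monochromatic tree, with color $b_1$ and root functional $\xi_1$. For some sign $\tau_1$, all leaves on one side of its root satisfy $\tau_1(\langle\xi_1,\theta\rangle-b_1)\ge\gamma/2$. Repeat within that side. We obtain arbitrarily long sequences with
$$|\langle\xi_j,\theta_k\rangle-b_k|\le\gamma/8\quad(k\le j),\qquad\tau_j(\langle\xi_j,\theta_k\rangle-b_j)\ge\gamma/2\quad(k>j).$$
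Pass to a subsequence on which $(b_j,\tau_j)$ is constant. The functionals $-\tau_j\xi_j$ give the staircase. □

*Proof of Theorem 1.* For fixed $n$ and $\gamma$, the condition of Theorem 2 holds for all large $T$. So unbounded $\gamma$-staircases force $\lim\mathcal E_n\ge\gamma/800$, and 1 implies 2. Lemma 2 and the covering bound show that 2 implies 3. Proposition 1 shows that 3 implies 4, that 4 implies 1, and that $\mathcal E_n\le2\mathfrak S_n$.

Finally, if $c_1\gamma<\limsup\mathfrak S_n$, there are $\gamma$-shattered trees of every depth. Lemma 2 and Theorem 2 then give $\lim\mathcal E_n\ge3\gamma/6400$. □

*Proof of Corollary 1.* Suppose $X$ is not superreflexive. By James's theorem [19], there is $\gamma>0$ such that for every $N$, the unit balls of $X$ and $X^*$ contain $x_1,\dots,x_N$ and $\xi_1,\dots,\xi_N$ with $\langle\xi_j,x_k\rangle=\gamma\mathbf 1[k\le j]$. Theorem 2 applies to the points $x_k/2$.

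If $X$ is superreflexive, its ball is weakly compact, and $X^*$ has martingale type $s$ for some $s>1$ [20]. Then $\mathfrak S_n=O(n^{1/s-1})$, and Proposition 1 applies. □

## B Sample Reuse: Proofs for Section 3

The lower bound for general learners is Theorem 2 with $\gamma=1$. We prove the upper bound, and then the bound for one-pass methods.

### B.1 Locating one quantile

Let $\alpha=\epsilon/6$ and $q=\lceil1/\alpha\rceil$. Round the coordinates of a population minimizer down to multiples of $1/q$. This gives
$$\theta^\circ=\frac1q\sum_{i=1}^q\theta_{a_i},\qquad\mathcal L(\theta^\circ)\le\min\mathcal L+\alpha .$$
The set $A=\{a_1,\dots,a_q\}\subseteq[N]$ is unknown but does not depend on the sample. Call a parameter *good* if its excess risk is at most $4\alpha$.

An *$r$-locator* is a deterministic procedure that receives samples and a partition $\mathcal P$ of $[N]$ into dyadic intervals, called cells. It records some candidate parameters and returns a list of non-singleton cells. A call *fails* if it records no good candidate and its listed cells together contain fewer than $r$ points of $A$.

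**Lemma 3.** *For every $r\ge1$ there are constants $K_r,B_r,C_r$, depending only on $r$ and $\alpha$, with the following property. For all $M\ge1$ and $\nu\in(0,1)$, some $r$-locator uses at most $C_r\log(MT/\nu)$ samples, records at most $T^{B_r}$ candidates, and lists at most $K_r$ cells. On each fixed partition with at most $M$ cells, it fails with probability at most $\nu$.*

*Proof for $r=1$.* Run exponential weights over the vectors $\theta_l$, where $l$ ranges over the left endpoints of the cells. At the iterate $\theta^{(i)}$, use a fresh gradient $\xi_i=\nabla\ell(\theta^{(i)};z_i)$. After $m$ steps, record the average iterate $\bar\theta$, and let $\bar\xi$ be the average gradient. List the cells $[l,l']$ with
$$\sum_{l\le j<l'}|\bar\xi(j)|>\alpha .$$
There are at most $1/\alpha$ such cells, and none is a singleton.

Let $l_i$ be the left endpoint of the cell containing $a_i$, and let $u=\frac1q\sum_i\theta_{l_i}$. Take $m=O(\alpha^{-2}\log(2M/\nu))$. The regret bound for exponential weights, Azuma's inequality and convexity give, with probability at least $1-\nu$,
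$$\frac1m\sum_i\langle\xi_i,\theta^{(i)}-u\rangle\le\alpha,\qquad\mathcal L(\bar\theta)-\mathcal L(\theta^\circ)\le\frac1m\sum_i\langle\xi_i,\theta^{(i)}-\theta^\circ\rangle+\alpha .$$
If $\bar\theta$ is not good, these imply $\langle\bar\xi,u-\theta^\circ\rangle>\alpha$. Then $\sum_{l_i\le j<a_i}\bar\xi(j)>\alpha$ for some $i$, so the cell containing $a_i$ is listed. □

### B.2 The induction step

Fix a partition $\mathcal P$ with at most $M$ cells, and write $K=K_r$. Take an $r$-locator with failure probability $\nu'$ for partitions with at most $M+KT$ cells. We will find calls to it, none of which fails, whose lists cover no common point. For a family $U$ of intervals, $\bigcup U$ denotes the set of points it covers.

**States.** A dyadic interval has *level* $t$ if it is obtained from a cell of $\mathcal P$ by $t$ halvings. A *state* is a set of at most $K$ non-singleton intervals of one level. We also allow an initial state $\bot$ of level $-1$, regarded as nonempty, with $\bigcup\bot=[N]$. Nonempty states have level at most $T-1$.

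For $b=K,K-1,\dots,0$ we construct a procedure $R_b$. Given a nonempty state $U$, it returns a state $U'$ and a collection $\mathcal C$ of calls to the $r$-locator, called the *certificate*. The state $U'$ has at most $b$ intervals, and is either empty or of higher level than $U$. Identifying each call with its list $W$, we will always have
$$\Big(\bigcup U\Big)\cap\bigcap_{W\in\mathcal C}\Big(\bigcup W\Big)\ \subseteq\ \bigcup U'.\tag{5}$$
Say that $R_b$ *errs* if some call in its certificate fails. Let $\nu_b$ be the largest probability of this over fixed inputs $U$.

**The procedure $R_K$.** Call the $r$-locator on the coarsest dyadic refinement of $\mathcal P$ in which every interval of $U$ is split. For $U=\bot$, use $\mathcal P$ itself. This partition has at most $M+KT$ cells. Let $U'$ consist of the listed cells that meet $\bigcup U$. They all have level one more than that of $U$. The certificate is this single call. Then (5) holds and $\nu_K\le\nu'$.

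**From $R_b$ to $R_{b-1}$.** Take two independent batches $S^1,S^2$, each large enough for $R_b$. For $e=1,2$, start at $U_0^e=U$ and iterate $R_b$, always on the same batch $S^e$. This produces states $U_1^e,U_2^e,\dots$, and we stop at the empty state. Since levels increase, each run takes at most $T+1$ steps.

Call a state *known to run $e$* if it equals $U$, or if it is nonempty and each of its intervals contains an interval of some $U_i^e$ with $i\ge1$. The run produces at most $KT$ intervals, and each lies in at most $T$ dyadic intervals. So the number of states known to run $e$ is at most
$$H=1+(KT^2)^K .$$
The set of these states is determined by $U$ and $S^e$.

Let $i$ be the first index with $U_i^1$ not known to run 2. Let $j$ be the first index with $U_j^2$ not known to run 1. Both exist, since the empty state is not known, and both are at least $1$. The new certificate is the union of the certificates from the first $i$ steps of run 1 and the first $j$ steps of run 2. With this certificate, the left side of (5) lies in both $\bigcup U_i^1$ and $\bigcup U_j^2$.

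If one of these two states is empty, return it. Otherwise suppose, by symmetry, that the level of $U_i^1$ is at most that of $U_j^2$. Since $U_i^1$ is not known to run 2, some $v\in U_i^1$ contains no interval of $U_j^2$. By the comparison of levels, $v$ is disjoint from all intervals of $U_j^2$. Return $U_i^1\setminus\{v\}$. This state has at most $b-1$ intervals and satisfies (5).

Each step of run 1 that enters the certificate has an input known to run 2. Conditionally on $S^2$, these inputs lie in a fixed set of at most $H$ states, and $S^1$ is an independent batch. The probability that $R_b$ errs on $S^1$ for any of these states is at most $H\nu_b$. The same holds with the runs exchanged. Therefore
$$\nu_{b-1}\le2H\nu_b .$$

Now run $R_0$ on $\bot$. It uses $2^K$ batches for the $r$-locator and makes at most $(2T+2)^K$ calls. It errs with probability at most $(2H)^K\nu'$. By (5), the lists in its certificate cover no common point.

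**A short certificate.** Choose an inclusion-minimal family $W_1,\dots,W_h$ of these lists that covers no common point. We claim that $h\le2^K$. By minimality, there are distinct points $x_1,\dots,x_h$ such that $W_j$ covers $x_i$ exactly when $i\ne j$. Call a dyadic interval *branching* if both of its halves contain one of these points.

Consider a branching interval containing $x_j$. Its half that avoids $x_j$ contains some $x_i$. The interval of $W_j$ that covers $x_i$ avoids $x_j$, so it lies within that half. These halves are disjoint for different branching intervals containing $x_j$. Hence $x_j$ lies in at most $K$ branching intervals. The points are thus the leaves of a binary tree of depth at most $K$, which proves the claim.

**The $(r+1)$-locator.** Record the candidates from all calls. List the cells of $\mathcal P$ that contain an interval of some $W_j$. There are at most $K2^K$ of them, and none is a singleton.

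Suppose $R_0$ does not err and no good candidate is recorded. Then each $W_j$ covers at least $r$ points of $A$. If together they covered only $r$ points of $A$, they would all cover the same $r\ge1$ points, which is impossible. So the new locator does not fail.

Take $\nu'=\nu/(2H)^K$. The number of samples is at most
$$2^KC_r\log\frac{(M+KT)\,T\,(2H)^K}{\nu}\ \le\ C_{r+1}\log\frac{MT}{\nu}.$$
The number of candidates is at most $(2T+2)^KT^{B_r}\le T^{B_{r+1}}$. This proves Lemma 3. □

### B.3 Proof of Theorem 3

*Upper bound.* Apply Lemma 3 with $r=q+1$, the partition $\{[N]\}$, and $\nu=\alpha$. Since $|A|\le q$, a good candidate is recorded with probability at least $1-\alpha$. Return the candidate with least empirical loss on a fresh batch.

Loss differences are bounded by $1$, and there are at most $T^{B_{q+1}}$ candidates. By Hoeffding's inequality, $O_\alpha(\log T)$ fresh samples make the expected cost of this selection at most $\alpha$. The expected excess risk is at most $4\alpha+\alpha+\alpha=\epsilon$.

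*One-pass methods.* Use the functions of Appendix A.2 with $\gamma=1$. Draw $k$ uniformly, and let every sample equal $\tilde F_k/2$. For a query $x$, let $v$ be the first interval on the path of $k$ with $m_v(x)\le\delta/2$. It exists because singletons have mass zero. By (3), the answer to the query is determined by $v$.

Reveal the bits of $k$ down to $v$. Each newly revealed bit is uniform given the past. By (1), it halves the mass or better with probability at least $1/2$. Since the mass starts at most at $3$ and $\delta/2=1/(8T)$, a query reveals at most $2\lceil\log_2(24T)\rceil$ new bits in expectation.

If $n\le T/(4\lceil\log_2(24T)\rceil)$, then by Markov's inequality the last bit remains hidden with probability at least $1/2$. Condition (a), with $\Delta=0.49$, then gives expected excess risk at least $0.49/8>\epsilon$. □

## C Radial Basis Function Gradients: Proofs for Section 4

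### C.1 Complexity bounds

*Sequential complexity.* In the reproducing kernel Hilbert space of $e^{-\lambda_t|x-x'|^2}$, the two kinds of atoms have norms $1$ and $|u|/\sqrt2$. Take the direct sum of these spaces over $t$. Each $\xi\in\Xi$ then has the form $x\mapsto\langle w,\Phi(x)\rangle$, with $\|w\|\le1$ and $\|\Phi(x)\|=\sqrt{T+1}$. Orthogonality of martingale differences gives $\mathfrak S_n\le\sqrt{(T+1)/n}$.

*Rademacher complexity.* By convexity, we may take $\xi_1,\dots,\xi_n$ to be atoms and $\theta$ to be a point mass at some $x$. Let atom $i$ have scale $\Lambda_i\in\{\lambda_0,\dots,\lambda_T\}$, center $a_i$ and direction $u_i$, with $u_i=0$ for atoms of the first kind. Put
$$A_i(x)=\Lambda_i|x-a_i|^2,\qquad B_i(x)=\sqrt{\Lambda_i}\,\langle u_i,x-a_i\rangle .$$
Then $\xi_i$ is $e^{-A_i}$ or $B_ie^{-A_i}$. On the convex region $B^2\le A$, both functions are $1$-Lipschitz in $(A,B)$ and bounded in absolute value by $e^{-A/2}$.

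Let $R^2=2\ln(en)$, and call atom $i$ *active* at $x$ if $A_i(x)\le R^2$. The inactive atoms contribute at most $1$ to $|\sum_i\sigma_i\xi_i(x)|$. Let $X_j$ be the set of points at which $j$ is an active atom of largest scale. Let $I_j$ be the set of atoms that are active somewhere in $X_j$. For $i\in I_j$,
$$\Lambda_i\le\Lambda_j,\qquad|a_i-a_j|\le2R/\sqrt{\Lambda_i}.$$
Write $x\in X_j$ as $a_j+w/\sqrt{\Lambda_j}$ with $|w|\le R$. Up to constants independent of $x$,
$$A_i=\frac{2\Lambda_i}{\sqrt{\Lambda_j}}\langle a_j-a_i,w\rangle+\frac{\Lambda_i}{\Lambda_j}|w|^2,\qquad B_i=\sqrt{\frac{\Lambda_i}{\Lambda_j}}\,\langle u_i,w\rangle .$$
The three coefficients have norms at most $4R$, $1$ and $1$.

Maurer's inequality [21] bounds the Rademacher average of $1$-Lipschitz functions of vectors by $\sqrt2$ times the average with an independent sign for each coordinate. For nonempty $X_j$, it gives
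$$\mathbb E\sup_{x\in X_j}\sum_{i\in I_j}\sigma_i\xi_i(x)\le\sqrt2\,(5R^2+R)\sqrt n .$$
Each of these suprema changes by at most $2$ when one sign changes. By the bounded difference inequality, taking the maximum over $j$ adds $O(\sqrt{n\log(en)})$ to the expectation. Hence $\mathfrak R_n\le C\log(en)/\sqrt n$.

### C.2 Proof of the lower bound in Theorem 4

We verify Lemma 1 with $L=2$ and $\Delta=1/4$. Set
$$\delta=\frac1{8T},\qquad\beta=T^2,\qquad\kappa=T^{-3},\qquad\eta=T^{-9},\qquad p=T^{-12}.$$
Then $dp^n\ge1$ for $n\le T/12$. Integrating derivative atoms along a segment gives
$$K_{t,a}-K_{t,a'}\in2\sqrt{\lambda_t}\,|a-a'|\,\Xi.\tag{6}$$

**The functions.** For $a\in\{0,1\}^d$, let $y_t(a)=\langle K_{t,a},\theta\rangle$, which is linear in $\theta$. Define
$$F_a=\frac1\beta\ln\sum_{t=0}^Te^{\beta(1-y_t(a)-\delta t)},\qquad G_a=F_a-\kappa\sum_{t=0}^Ty_t(a),\qquad f_z=-\tau\ln\sum_{a\in V(z)}e^{-G_a/\tau}.$$
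Here $V(z)$ is the set of completions of $z$, and $\tau>0$ is so small that $2^de^{-\eta/\tau}\le T^{-2}$.

Each $F_a$ is convex. Its gradient is $-\sum_tw_t(a)K_{t,a}$, where $w(a)$ is the probability vector proportional to the summands in $F_a$. Hence $\nabla G_a\in2\Xi$. The gradient of $f_z$ is a convex combination of the $\nabla G_a$, so it also lies in $2\Xi$.

**Condition (a).** At the point mass on $\mu$, we have $F_\mu\le\ln(T+1)/T^2$. For $\mu\ne\mu'$, we have $y_T(\mu)+y_T(\mu')\le1+1/e$ on $\Theta$, and so $F_\mu+F_{\mu'}\ge3/4-1/e$. This gives (a) for large $T$.

**Effect of the erasures.** Fix $\mu$ and $\theta\in\Theta$, and let $z$ be a $p$-erasure of $\mu$. For a point $x$ of the cube, let $h$ be the number of coordinates where $x$ and $\mu$ differ. Let $b$ be the number of those coordinates that are erased.

For $a\in V(z)$, put $D=|a-\mu|^2$. Then $|x-a|^2=h+D-2b'$, where $b'\le\min(b,D)$ counts the coordinates on which both $x$ and $a$ differ from $\mu$. Therefore
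$$K_{t,a}(x)-e^{-\lambda_tD}K_{t,\mu}(x)=e^{-\lambda_t(h+D-2b')}\big(1-e^{-2\lambda_tb'}\big)\le2\lambda_tb\,e^{-\lambda_t(h-b)}.$$
The right side does not depend on $a$. Since $\lambda_t\le1$ and $p\le1/2$, its expectation is
$$2\lambda_thp\,\big(p+(1-p)e^{-\lambda_t}\big)^{h-1}\le2\lambda_thp\,e^{-\lambda_t(h-1)/4}\le4p .$$
Integrate over $x\sim\theta$, sum over $t$, and apply Markov's inequality. Outside an event of probability $4p(T+1)/\eta=O(T^{-2})$,
$$y_t(a)\le e^{-\lambda_t|a-\mu|^2}y_t(\mu)+\eta\qquad\text{for all }t\text{ and all }a\in V(z).\tag{7}$$

**Nearly optimal completions.** Assume (7), and let $a\in V(z)$ satisfy $G_a\le G_\mu+\eta$ at $\theta$. By (7), $y_t(a)\le y_t(\mu)+\eta$ for all $t$, so $F_a\ge F_\mu-\eta$. It follows that
$$\kappa\sum_t\big(y_t(\mu)-y_t(a)\big)\le2\eta .$$
Each summand is at least $-\eta$. Hence
$$|y_t(\mu)-y_t(a)|\le2\eta/\kappa+T\eta\le3T^{-6}\qquad\text{for all }t.\tag{8}$$
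In particular, $\|w(a)-w(\mu)\|_1\le e^{6\beta T^{-6}}-1=O(T^{-4})$.

Let $s$ be the largest index with $y_s(\mu)\ge\delta/2$. It exists because $\lambda_0d=1$ gives $y_0(\mu)\ge1/e$. By (7) and (8),
$$\big(1-e^{-\lambda_sD}\big)\,\delta/2\le4T^{-6},$$
so $\lambda_sD=O(T^{-5})$. For $t\le s+1$, we get $\lambda_tD=O(T^{-4})$. By (6), $K_{t,a}-K_{t,\mu}\in O(T^{-2})\,\Xi$ for these $t$.

For $t\ge s+2$, the quantity $1-y_t(\mu)-\delta t$ is smaller than its value at $s+1$ by at least $\delta/2$. So $w_t(\mu)\le e^{-\beta\delta/2}=e^{-T/16}$. Combining these estimates,
$$\nabla F_\mu-\nabla G_a=\sum_t\big(w_t(a)-w_t(\mu)+\kappa\big)K_{t,a}+\sum_tw_t(\mu)\big(K_{t,a}-K_{t,\mu}\big)\ \in\ O(T^{-2})\,\Xi .$$

**Condition (b).** Since $\mu\in V(z)$, the completions with $G_a>G_\mu+\eta$ have total weight at most $2^de^{-\eta/\tau}\le T^{-2}$ in $\nabla f_z$. On the event (7), therefore, $\nabla f_z-\nabla F_\mu\in O(T^{-2})\,\Xi$. Off this event, the difference lies in $3\Xi$. Thus
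$$\mathbb E\nabla f_z(\theta)-\nabla F_\mu(\theta)\in O(T^{-2})\,\Xi,$$
with a constant independent of $\mu$ and $\theta$. For large $T$ and $n\le T/12$, this is contained in $\frac1n\Xi$, which is (b). Lemma 1 gives $\mathcal E_n\ge1/128$. □

### C.3 Proof of Corollary 2

Let $(\Theta_j,\Xi_j)$ be the geometry of Theorem 4 with $T=2^j$, for $j\ge j_0$ large enough. Take $\Theta=\prod_j\Theta_j$. Let $\Xi$ be the convex hull of the sets $2^{-\alpha j}\Xi_j$, each acting on its own factor. The suprema over $\Theta$ split over the factors, so
$$\mathfrak R_n\le\sum_j2^{-\alpha j}\,\frac{C\log(en)}{\sqrt n},\qquad\mathfrak S_n\le\sum_j2^{-\alpha j}\min\Big\{1,\sqrt{(2^j+1)/n}\Big\}=O(n^{-\alpha}).$$
For the lower bound, use the least $j\ge j_0$ with $2^j\ge12n$, and scale the hard losses on that factor by $2^{-\alpha j}$. This gives $\mathcal E_n\ge2^{-\alpha j}/128=\Omega(n^{-\alpha})$. Together with $\mathcal E_n\le2\mathfrak S_n$, it proves the corollary. □
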